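# A Sharp Cube-Root Limit for Inductive Convolution Nuclear Norm Minimization on Stationary Gaussian Tensors at Low Missing Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inductive Convolution Nuclear Norm Minimization (ICNNM) completes a tensor with a pre-learned orthogonal filter bank. We determine how much any such bank can improve on Convolution Nuclear Norm Minimization (CNNM) for large stationary Gaussian tensors with spectral density in $[1,\Lambda]$. The sampling set is independent of the tensor, the kernel is large, and the missing rate is positive but polynomially small in $1/\Lambda$. In this regime, the target's own convolution eigenvectors give no gain to leading order, but other orthogonal banks can. Over all spectra and sampling patterns, the largest factor by which they reduce the mean squared error is $\frac4{27}\Lambda^{1/3}+O(\Lambda^{1/6})$, and order-one tensors attain it. Under uniform sampling the largest factor is $\Theta(\Lambda^{1/5})$, and a continuous spectrum $S$ admits a gain if and only if $\max\sqrt S\cdot\int S^{-1/2}>3$.

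## I. Introduction

Images, videos and time series often arrive with entries missing, and the gaps need not follow any random law. Liu and Zhang [2] called the resulting problem *tensor completion with arbitrary sampling*. To recover a target $L_0$ from its entries on a set $\Omega$, they proposed CNNM:

$$\min_L\|\mathcal A_k(L)\|_*,\quad\text{s.t. }\mathcal P_\Omega(L)=\mathcal P_\Omega(L_0),\tag{1}$$

where $\mathcal A_k(L)$ is the convolution matrix of $L$. Later variants add a learned transform [3] or change the boundary condition [4], and related guarantees exist for Hankel matrices [5]. Li, Li, Du, Yu and Liu [1] recently introduced ICNNM:

$$\min_L\|\mathcal A_k(L)K\|_{2,1}=\sum_{i=1}^k\|L\star\kappa_i\|_F,\quad\text{s.t. }\mathcal P_\Omega(L)=\mathcal P_\Omega(L_0).\tag{2}$$

Here $K=[\kappa_1,\dots,\kappa_k]$ is an orthogonal matrix, which they form from the convolution eigenvectors of reference tensors. They treat the eigenvectors of $L_0$ itself as the ideal choice, and explain the advantage of (2) by comparing sufficient conditions for exact recovery.

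Such a comparison does not bound the advantage. Moreover, the conditions in [1] allow fewer than $k$ missing entries, and none when the target has full convolution rank. This leaves a question: *how far can the choice of $K$ bring the error of (2) below that of (1), and are the target's eigenvectors the best choice?*

We answer it for stationary Gaussian targets at low missing rates. Two older lines of work are closest. Kolmogorov [6] found the optimal interpolation error of a stationary sequence, and Cleveland [7] and Stein [8] compared linear predictors based on a wrong covariance with the optimal one. Our problem requires comparing two suboptimal predictors, one of them constrained by the orthogonality of $K$. Akkarakaran and Vaidyanathan [9] showed that principal component filter banks minimize concave functions of the subband variances. The completion error turns out to behave differently.

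Our contributions are as follows. They concern large tensors with spectrum in $[1,\Lambda]$ and missing rates that are small in terms of $\Lambda$. The last two also require large kernels.

- Convolution eigenvectors, taken from the target or from references with the same law, give the same error as CNNM to leading order.
- Under arbitrary sampling, no orthogonal $K$ gains more than a factor $\frac4{27}(1+\Lambda^{-1/6})^3\Lambda^{1/3}$, even if it is chosen with knowledge of $L_0$ and $\Omega$. A construction matches both the exponent and the constant $4/27$.
- Under uniform sampling the sharp exponent is $1/5$. For continuous spectra, an exact criterion decides whether the eigenvectors can be beaten.

## II. Notations and Preliminaries

### A. Summary of Main Notations

Tensors have size $m_1\times\cdots\times m_n$ and kernels have size $k_1\times\cdots\times k_n$. We index both from zero and identify them with vectors of lengths $m=\prod m_j$ and $k=\prod k_j$. Convolution is circular, and $\mathcal A_k(L)\kappa=L\star\kappa$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\preceq$ for the semidefinite order.

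Let $h=m-|\Omega|$. The columns of $J\in\mathbb R^{m\times h}$ are the coordinate vectors of the missing entries.

Integrals, measures of sets and the norm $\|\cdot\|_2$ refer to the uniform probability measure on $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$. A *symbol* is a bounded, real, even function on $\mathbb T^n$ that is continuous almost everywhere. A symbol $F$ acts on a tensor by multiplying its discrete Fourier transform, and we also write $F$ for this real symmetric $m\times m$ matrix. Its diagonal entries are Riemann sums for $\int F$. Hence $\|FJ\|_F^2/h\to\|F\|_2^2$ as $\min m_j\to\infty$.

### B. Stationary Targets

A *spectrum* is a symbol $S$ with $1\le S\le\Lambda$. Throughout, the target is

$$L_0=S^{1/2}g,\qquad g\sim\mathcal N(0,I_m).\tag{3}$$

Both programs are scale equivariant, so $\Lambda$ represents the dynamic range of the spectrum.

We fix $S$ and the kernel size, and let $\min m_j\to\infty$ with $h/m\to\delta>0$. "With high probability" (w.h.p.) and $o(1)$ refer to this limit. Under *arbitrary sampling*, the sets $\Omega$ form any deterministic sequence. Under *uniform sampling*, entries are missing with probability $\delta$, independently of each other and of $g$. Statements that hold for every deterministic sequence extend to uniform sampling by conditioning on $\Omega$.

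For a solution $\bar L$, the error per missing entry is $\|\bar L-L_0\|_F^2/h$. We denote it by $\mathcal E_*$ for CNNM and by $\mathcal E_K$ for ICNNM.

### C. The Weight of a Filter Bank

Let $u_\omega=k^{-1/2}(e^{\mathrm i\omega\cdot s})_s\in\mathbb C^k$, where $s$ runs over the kernel indices. The frequency response of a kernel is $\hat\kappa(\omega)=\sqrt k\,u_\omega^*\kappa$. For a real symmetric $k\times k$ matrix $P$, define the symbol $w[P](\omega)=u_\omega^*Pu_\omega$. Then

$$\langle\mathcal A_k(L)P,\mathcal A_k(L')\rangle=k\langle w[P]L,L'\rangle.\tag{4}$$

This is Parseval's identity for $P=\kappa\kappa^T$, and the general case follows by linearity.

Define the symmetric matrix $T$ by $\kappa^TT\kappa=\int S|\hat\kappa|^2$, so that $I\preceq T\preceq\Lambda I$. For a symmetric $M$, put $\mathcal D_K(M)=\sum_i(\kappa_i^TM\kappa_i)\kappa_i\kappa_i^T$. The weights of the two programs are

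$$W_*=w[T^{-1/2}],\qquad W_K=w[\mathcal D_K(T)^{-1/2}]=\frac1k\sum_{i=1}^k\frac{|\hat\kappa_i|^2}{\sigma_i},\tag{5}$$

where $\sigma_i^2=\kappa_i^TT\kappa_i$. Both take values in $[\Lambda^{-1/2},1]$. Orthogonality also gives $\sum_i|\hat\kappa_i|^2=k$.

### D. Linear Interpolators

In general, a *weight* is a symbol $W$ with $\frac12\Lambda^{-1/2}\le W\le2$. Set

$$B_W=J^TWJ,\qquad G_W=B_W^{-1}J^TWS^{1/2},\qquad R(W)=\|G_W\|_F^2/h.$$

The tensor $L^W=L_0-JG_Wg$ agrees with $L_0$ on $\Omega$ and satisfies $J^TWL^W=0$. Its expected error per missing entry is $R(W)$.

We have $\|G_W\|\le4\Lambda$. Since $G_WS^{-1/2}J=I$, we also have $R(W)\ge1$. The relation $J^TW'(S^{1/2}-JG_{W'})=0$ gives

$$G_W-G_{W'}=B_W^{-1}J^T(W-W')(S^{1/2}-JG_{W'}).$$

Consequently $\|G_W-G_{W'}\|\le10\Lambda^{3/2}\|W-W'\|_\infty$, and

$$\Big|\sqrt{R(W)}-\sqrt{R(W')}\Big|\le10\Lambda^{3/2}\,\frac{\|(W-W')J\|_F}{\sqrt h}.\tag{6}$$

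## III. Methods and Analysis

### A. Measuring the Gain

For an accuracy $\varepsilon\in(0,1)$, we call the missing rate *low* if

$$0<\delta\le10^{-8}\varepsilon^2\Lambda^{-5}.\tag{7}$$

This bound is conservative, but it does not depend on the order, the kernel size, the filters or the sampling pattern. Section V shows that some restriction on $\delta$ is needed.

**Definition 1.** Fix a spectrum and one of the two sampling models.

- The *low-rate gain is at most* $\gamma$ if, for every $\varepsilon\in(0,1)$, there is $k_0$ with the following property. Whenever $\min k_j\ge k_0$ and (7) holds, every sampling sequence in the model has, w.h.p.,
$$\mathcal E_*\le(1+\varepsilon)\gamma\,\mathcal E_K\quad\text{for all orthogonal }K\text{ simultaneously.}$$
- The *low-rate gain $\gamma$ is attained* if, for every $\varepsilon\in(0,1)$, there is $k_0$ with the following property. Whenever $\min k_j\ge k_0$ and (7) holds, some deterministic orthogonal $K$ and some sampling sequence in the model have, w.h.p.,
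$$\mathcal E_*\ge(1-\varepsilon)\gamma\,\mathcal E_K.$$

An upper bound in this sense covers every procedure for learning $K$, including those that see the target.

### B. Main Results

The first theorem evaluates the learning rule of [1].

**Theorem 1 (Learned eigenvectors).** *Assume the Gaussian model (3) and the low-rate condition (7), with any kernel size and either sampling model. Let $K$ consist of the convolution eigenvectors of a fixed number of reference tensors, each with the law of $L_0$. The references may include $L_0$. Then w.h.p. (1) and (2) have unique solutions, and $|\mathcal E_K/\mathcal E_*-1|\le\varepsilon$.*

Thus every gain over CNNM below is also a gain over ICNNM with the ground-truth eigenvectors.

**Theorem 2 (Arbitrary sampling).** *Assume the Gaussian model (3) and arbitrary sampling, with low missing rates and large kernels as in Definition 1.*

1. *For every order $n$ and every spectrum, the low-rate gain is at most*
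$$\Gamma(\Lambda)=\tfrac4{27}\big(1+\Lambda^{-1/6}\big)^3\Lambda^{1/3}.$$
2. *For $n=1$ and every sufficiently large $\Lambda$, some spectrum attains a low-rate gain of $\frac4{27}\Lambda^{1/3}-O(\Lambda^{1/6})$.*

**Theorem 3 (Uniform sampling).** *Assume the Gaussian model (3) of any order and uniform sampling, with low missing rates and large kernels as in Definition 1.*

1. *For every spectrum, the low-rate gain is at most $\Lambda^{1/5}$. For every $\Lambda\ge3^5$, some spectrum attains a low-rate gain of $\lfloor\Lambda^{1/5}\rfloor/24$.*
2. *Let $\tau(S)=\sup\sqrt S\cdot\int S^{-1/2}$. If $\tau(S)\le3$, the low-rate gain is at most $1$. If $S$ is continuous and $\tau(S)>3$, a low-rate gain greater than $1$ is attained.*

### C. Pooled Filter Banks

The optimal linear interpolator uses a weight proportional to $1/S$. Eigenvectors produce approximately $S^{-1/2}$, which penalizes energetic frequencies too heavily. Our banks lower the weight of a frequency by mixing it with frequencies of still higher energy.

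Let $E=-E\subset\mathbb T^n$ have a boundary of measure zero, and be either empty or of positive measure. The vectors $u_\xi$, for $\xi$ in the grid $\Xi=\prod_j(2\pi/k_j)\mathbb Z_{k_j}$, form an orthonormal basis of $\mathbb C^k$. Divide $\Xi$ into blocks: one block is $\Xi\cap E$, and the others are the sets $\{\xi,-\xi\}$ outside $E$.

The span of each block is closed under conjugation, so it has a real orthonormal basis. Choose this basis so that $\kappa^TT\kappa$ is constant on it. This is possible by a standard case of the Schur–Horn theorem [10]: pick a unit vector whose Rayleigh quotient is the mean eigenvalue on the subspace, pass to its orthogonal complement, and repeat.

The union of these bases is the *pooled bank* $K^E$. We will show that its weight approaches

$$W^E=\begin{cases}\big(|E|^{-1}\int_ES\big)^{-1/2}&\text{on }E,\\ S^{-1/2}&\text{off }E.\end{cases}\tag{8}$$

## IV. Mathematical Proof

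### A. Proof to Theorem 1

We first reduce both programs to linear interpolation. Viewing a minimizer as a fixed point of weighted least squares is the idea behind iterative reweighting [11], whose convolutional form appears in [12]. We need an estimate that is uniform in $K$ and in the kernel size.

**Lemma 4.** *Assume (3) and (7). W.h.p., simultaneously for all orthogonal $K$, programs (1) and (2) have unique solutions, and*

$$\Big|\sqrt{\mathcal E_*}-\sqrt{R(W_*)}\Big|\le\frac\varepsilon{50},\qquad\Big|\sqrt{\mathcal E_K}-\sqrt{R(W_K)}\Big|\le\frac\varepsilon{50}.$$

*Proof.* **Concentration.** Let $\Phi_z$ be deterministic matrices with $m$ columns, indexed by a fixed compact metric space. Suppose they are bounded and Lipschitz in operator norm, uniformly in $m$. For each $z$,

$$\operatorname{Var}\|\Phi_zg\|^2=2\|\Phi_z^T\Phi_z\|_F^2=O(m).$$

Apply Chebyshev's inequality on a finite net, and use that $\|g\|^2\le2m$ w.h.p. This gives

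$$\sup_z\frac1m\Big|\|\Phi_zg\|^2-\|\Phi_z\|_F^2\Big|\to0\quad\text{in probability.}$$

We take as indices the unit kernels $\kappa$ and the weights $W=w[P]$ with $\frac12\Lambda^{-1/2}I\preceq P\preceq2I$. Uniformly over them, w.h.p.,

$$\|L_0\star\kappa\|_F^2/m=\kappa^TT\kappa+o(1),\tag{9}$$

$$\|\mathcal P_\Omega(L_0\star\kappa)\|_F^2/m\ge1-\delta-o(1),\tag{10}$$

$$\|(L^W-L_0)\star\kappa\|_F^2/m\le16\Lambda^2\delta+o(1),\tag{11}$$

$$\|L^W-L_0\|_F^2/h=R(W)+o(1).\tag{12}$$

To check the expectations in (10) and (11), let $C_\kappa$ be the matrix of convolution with $\kappa$. Its rows and columns are unit vectors, so $\|\mathcal P_\Omega C_\kappa S^{1/2}\|_F^2\ge m-h$ and $\|C_\kappa JG_W\|_F\le4\Lambda\sqrt h$. None of these events involves $K$, and the rest of the proof is deterministic.

**A fixed point.** Let $\mathcal D=\mathcal D_K$ for ICNNM, and let $\mathcal D$ be the identity map for CNNM. In both cases $\mathcal D$ is linear, preserves $\preceq$ and fixes $I$. Let $W_0=w[\mathcal D(T)^{-1/2}]$ be the corresponding weight in (5). Put $\eta=5\Lambda\sqrt\delta\le1/2$ and

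$$\mathcal M=\{M:(1-\eta)^2T\preceq M\preceq(1+\eta)^2T\}.$$

For $M\in\mathcal M$, let $W(M)=w[\mathcal D(M)^{-1/2}]$. The inverse square root reverses the semidefinite order. Hence $W(M)$ belongs to the family above, and

$$\frac{W_0}{1+\eta}\le W(M)\le\frac{W_0}{1-\eta},\qquad\|W(M)-W_0\|_\infty\le2\eta.\tag{13}$$

Define $\Psi(M)=\mathcal A_k(L^{W(M)})^T\mathcal A_k(L^{W(M)})/m$. For large $m$ and all unit $\kappa$, (9) and (11) give

$$\Big|\sqrt{\kappa^T\Psi(M)\kappa}-\sqrt{\kappa^TT\kappa}\Big|\le4\Lambda\sqrt\delta+o(1)\le\eta\sqrt{\kappa^TT\kappa}.$$

So the continuous map $\Psi$ sends the compact convex set $\mathcal M$ into itself. By Brouwer's theorem it has a fixed point $M$. Write $\bar W=W(M)$ and $\bar L=L^{\bar W}$.

**Optimality.** Let $Y=\mathcal A_k(\bar L)\mathcal D(M)^{-1/2}/\sqrt m$. For ICNNM, the columns of $YK$ are the normalized columns of $\mathcal A_k(\bar L)K$. For CNNM, $Y$ is the polar factor of $\mathcal A_k(\bar L)$. In either case, duality and (4) show that the objective $f$ satisfies

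$$f(L)\ge\langle Y,\mathcal A_k(L)\rangle=\frac k{\sqrt m}\langle\bar W\bar L,L\rangle,\tag{14}$$

with equality at $\bar L$. Since $J^T\bar W\bar L=0$, the right side is constant on the feasible set. Thus $\bar L$ is optimal.

**Uniqueness.** Any other minimizer $L$ also has equality in (14). For ICNNM, each column of $\mathcal A_k(L)K$ is then a multiple of the matching column of $YK$. For CNNM, each singular pair $(u,v)$ of $\mathcal A_k(L)$ with nonzero singular value satisfies $u=Yv$.

In both cases the range of $\mathcal A_k(L)$ lies in that of $\mathcal A_k(\bar L)$. Since $L$ is a column of $\mathcal A_k(L)$, we get $L-\bar L=\bar L\star\kappa$ for some kernel $\kappa$. By (10) and (11),

$$0=\|\mathcal P_\Omega(\bar L\star\kappa)\|_F\ge\big(\sqrt{1-\delta}-\eta-o(1)\big)\sqrt m\,\|\kappa\|.$$

Hence $\kappa=0$ and $L=\bar L$.

**The error.** By (12), (6) and (13), the square root of the error differs from $\sqrt{R(W_0)}$ by at most

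$$20\Lambda^{3/2}\eta+o(1)=100\Lambda^{5/2}\sqrt\delta+o(1)\le\varepsilon/50.\qquad\blacksquare$$

Now let $L_1,\dots,L_b$ be the references, and put $\hat T=\frac1{bm}\sum_j\mathcal A_k(L_j)^T\mathcal A_k(L_j)$. By (9), $\hat T\to T$ in probability. The ensemble convolution eigenvectors of [1] are the eigenvectors of $\hat T$, so $\mathcal D_K(\hat T)=\hat T$. Therefore

$$\|\mathcal D_K(T)-T\|\le2\|\hat T-T\|\to0,$$

and $\|W_K-W_*\|_\infty\to0$ in probability. Theorem 1 follows from (6), Lemma 4 and $R\ge1$. $\blacksquare$

### B. Proof to Theorem 2

We begin with the limits of the weights for large kernels.

**Lemma 5.** *As $\min k_j\to\infty$, we have $\|W_*-S^{-1/2}\|_2\to0$. If $W$ is a finite convex combination of weights of the form (8), there are orthogonal banks with $\|W_K-W\|_2\to0$.*

*Proof.* All the functions are uniformly bounded, so it suffices to prove convergence almost everywhere.

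Under the isometry $\kappa\mapsto\hat\kappa$, the matrix $T$ is a compression of multiplication by $S$. Hence

$$\|(T-S(\omega)I)u_\omega\|^2\le\int|S(\xi)-S(\omega)|^2\,k|u_\xi^*u_\omega|^2\,d\xi.$$

The factor $k|u_\xi^*u_\omega|^2$ is the Fejér kernel, so the right side tends to zero at continuity points of $S$. The function $s^{-1/2}$ is $\frac12$-Lipschitz on $[1,\infty)$. By the spectral theorem,

$$|W_*(\omega)-S(\omega)^{-1/2}|\le\tfrac12\|(T-S(\omega)I)u_\omega\|\to0.$$

For the pooled bank, let $s_\xi$ be the mean of $u_{\xi'}^*Tu_{\xi'}$ over the block containing $\xi$. By construction $\mathcal D_{K^E}(T)=\sum_\xi s_\xi u_\xi u_\xi^*$, so

$$W_{K^E}(\omega)=\sum_{\xi\in\Xi}|u_\xi^*u_\omega|^2s_\xi^{-1/2}.$$

The coefficients sum to one and concentrate at $\omega$. The number $u_\xi^*Tu_\xi$ is the Fejér mean of $S$ at $\xi$, and it is even in $\xi$. It tends to $S(\omega)$ when the kernel grows and $\xi$ tends to a continuity point $\omega$. Extending it as a step function over the grid cells and using bounded convergence, we see that its mean over $\Xi\cap E$ tends to $|E|^{-1}\int_ES$. Thus $W_{K^E}(\omega)\to W^E(\omega)$ at every continuity point of $S$ outside the boundary of $E$.

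Finally, let $W=\sum_l\theta_lW^{E_l}$ with $\theta_l>0$ and $\sum_l\theta_l=1$. Cut the kernel along its first axis into slabs whose relative widths tend to $\theta_l$. On slab $l$ take the pooled bank for $E_l$, and extend its filters by zero. Together these filters form an orthogonal bank. Translation changes neither $|\hat\kappa_i|$ nor $\sigma_i$. By (5), the weight of this bank is therefore the average of the slab weights in proportion to their widths, and it tends to $W$. $\blacksquare$

The main step is the following inequality. It holds in every dimension and for every sampling set.

**Lemma 6.** *If $\Lambda^{-1/2}\le W\le1$, then $R(S^{-1/2})\le\Gamma(\Lambda)R(W)$.*

*Proof.* Write $x=\sqrt S$, $A=J^Tx^{-1}J$ and $B=B_W$. Let $v_j$ be an orthonormal eigenbasis of $B$ with eigenvalues $b_j$, and set $y_j=xWJv_j/b_j$. Then

$$hR(S^{-1/2})=\|A^{-1}\|_F^2,\qquad hR(W)=\sum_j\|y_j\|^2.$$

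Define

$$\phi=W^{1/3},\qquad\psi=(\Lambda W^2)^{-1/3},\qquad p=1+\Lambda^{-1/6}.$$

The sum $\phi+\psi$ is convex in $\log W$. Checking the two endpoints gives $\phi+\psi\le p$.

If $J^TQ=I$, then

$$Q^TxQ-A^{-1}=(Q-x^{-1}JA^{-1})^Tx\,(Q-x^{-1}JA^{-1})\succeq0.$$

Let $Z=\sum_jz_jv_jv_j^T$, with $z_j\in[0,1]$ to be chosen. Take $Q=Q_1+Q_2$, where

$$Q_1=WJB^{-1}Z,\qquad Q_2=J(I-Z).$$

Then $J^TQ=I$. At each frequency, $|a+b|^2\le(\phi+\psi)(|a|^2/\phi+|b|^2/\psi)$. It follows that

$$0\preceq A^{-1}\preceq p(N_1+N_2),\qquad N_1=Q_1^T\frac x\phi Q_1,\quad N_2=Q_2^T\frac x\psi Q_2.\tag{15}$$

For symmetric $X$ and $D\succeq0$, we have $\|DXD\|_F\le\|XD^2\|_F$. To see this, diagonalize $D$ and use $2d_i^2d_j^2\le d_i^4+d_j^4$.

The matrix $U=W^{1/2}JB^{-1/2}$ has orthonormal columns. With $D=B^{-1/2}Z$, we have $N_1=DU^T(xW^{2/3})UD$. Hence

$$\|N_1\|_F^2\le\|xW^{2/3}UD^2\|_F^2=\sum_j\frac{z_j^4}{b_j}\langle y_j,\phi y_j\rangle.$$

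Taking $D=I-Z$ and using $\psi^{-2}=\Lambda W^2\psi$, we similarly get

$$\|N_2\|_F^2\le\|(x/\psi)J(I-Z)^2\|_F^2=\sum_j\Lambda b_j^2(1-z_j)^4\langle y_j,\psi y_j\rangle.$$

Since $\|N_1+N_2\|_F^2\le\frac32\|N_1\|_F^2+3\|N_2\|_F^2$, inequality (15) yields

$$\|A^{-1}\|_F^2\le p^2\sum_j\Big[\frac{3z_j^4}{2b_j}\langle y_j,\phi y_j\rangle+3\Lambda b_j^2(1-z_j)^4\langle y_j,\psi y_j\rangle\Big].\tag{16}$$

We now choose $z_j$ so that both coefficients are at most $c=\frac4{27}\Lambda^{1/3}$. This requires $z_j\le a_j$ and $1-z_j\le a_j'$, where

$$a_j=\Big(\frac{2cb_j}3\Big)^{1/4},\qquad a_j'=\Big(\frac c{3\Lambda b_j^2}\Big)^{1/4}.$$

Whatever the value of $b_j$, we have $a_j^2a_j'=4/27$. The arithmetic–geometric mean inequality gives

$$a_j+a_j'\ge3(a_j^2a_j'/4)^{1/3}=1.$$

So $z_j=\min(1,a_j)$ meets both requirements. Using $\phi+\psi\le p$ in (16), we obtain $\|A^{-1}\|_F^2\le p^3c\sum_j\|y_j\|^2$. Since $p^3c=\Gamma(\Lambda)$, the lemma follows. $\blacksquare$

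**The upper bound.** By Lemma 5 and (6), for large enough kernels,

$$\Big|\sqrt{R(W_*)}-\sqrt{R(S^{-1/2})}\Big|\le\varepsilon/100+o(1)\tag{17}$$

for every sampling sequence. Lemma 6 applies to every $W_K$. Together with Lemma 4 and $R\ge1$, this proves part 1.

**The construction.** Let $n=1$. Let $q$ be the largest even integer with $8q^3\le\Lambda$, and put $\beta=q^{-1/2}$. Take $m$ divisible by $q$, and delete the entries

$$0,\ q,\ 2q,\ \dots,\ (h-1)q,\qquad h=\lfloor\delta m\rfloor.$$

They are distinct because (7) implies $\delta<1/q$.

For a symbol $F$, let $\overline F(\theta)=\frac1q\sum_{q\omega=\theta}F(\omega)$ be its mean over an aliasing class, where the equation $q\omega=\theta$ is taken in $\mathbb T$. We claim that for step functions $S$ and $W$,

$$R(W)\to\int\frac{\overline{SW^2}}{\overline W^{\,2}}.\tag{18}$$

Indeed, $J^TFJ$ is the leading $h\times h$ block of the circulant matrix of size $m/q$ with symbol $\overline F$. Let $v_\theta=h^{-1/2}(e^{\mathrm il\theta})_{0\le l<h}$. After padding with zeros, its Fourier energy at distance at least $d$ from $\theta$ is $O(1/(hd^2))$. For a step function $F$, this gives

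$$\|J^TFJv_\theta-\overline F(\theta)v_\theta\|\to0,$$

uniformly for $\theta$ outside any neighborhood of the finitely many breakpoints of $\overline F$. Apply this to $F=W$ and $F=SW^2$. Evaluating

$$hR(W)=\operatorname{tr}\big(B_W^{-1}J^TSW^2JB_W^{-1}\big)$$

in the orthonormal basis $\{v_\theta:\theta\in(2\pi/h)\mathbb Z_h\}$ gives (18), since all the matrices involved are uniformly bounded.

Represent frequencies in $(-\pi,\pi]$. Call the class of $\theta$ *hard* if $|\theta|<\pi\beta$, and *easy* otherwise. Define the spectrum as follows.

- In a hard class, $S=1$ at the unique frequency with $|\omega|<\pi/q$, and $S=4q^2$ at the other $q-1$ frequencies.
- In an easy class, $S=1$ where $|\omega|<\pi/2$, and $S=\Lambda$ elsewhere.

Because $q$ is even, almost every easy class has exactly half of its frequencies at each level.

We pool the set $E=\{S>1\}$. Its easy part has measure $(1-\beta)/2$, and its hard part has measure at most $\beta$. So the mean of $S$ on $E$ is at least $\Lambda/\nu$, where $\nu=(1+\beta)/(1-\beta)$.

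Let $W=W^E$. On hard classes,

$$\overline W\ge\frac1q,\qquad\overline{SW^2}\le\frac1q+\frac{4q^2\nu}\Lambda\le\frac{3\nu}{2q}.$$

On almost every easy class, $\overline W\ge1/2$ and $\overline{SW^2}\le\nu$. By (18),

$$\lim R(W^E)\le\nu\big(\tfrac32\beta q+4\big).$$

For the weight $S^{-1/2}$, the numerator in (18) equals $1$, and $\overline{S^{-1/2}}\le3/(2q)$ on hard classes. Hence $\lim R(S^{-1/2})\ge\frac49\beta q^2$. The ratio of the two limits is at least

$$\frac{8q/27}{\nu\big(1+8/(3\beta q)\big)}=\frac{8q}{27}\big(1-O(q^{-1/2})\big)=\frac4{27}\Lambda^{1/3}-O(\Lambda^{1/6}).$$

Lemmas 4 and 5, with (6) and (17), transfer this ratio to $\mathcal E_*/\mathcal E_{K^E}$. This proves part 2. $\blacksquare$

### C. Proof to Theorem 3

Under uniform sampling at a low rate, the error is close to that of a single missing entry, namely

$$r(W)=\frac{\int SW^2}{(\int W)^2}\ge1.$$

To verify this, let $W$ be $W_*$ or any $W_K$. Its Fourier coefficients $c_t$ are supported on a fixed finite set of lags, and satisfy $\sum c_t^2\le1$ and $c_0\ge\Lambda^{-1/2}$. For each of these lags $t\ne0$, the number of pairs of missing entries with difference $t$ is $(\delta+o(1))h$ w.h.p. Thus $\|B_W-c_0I\|_F^2\le(\delta+o(1))h$, simultaneously for all such $W$. The identity

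$$G_W-c_0^{-1}J^TWS^{1/2}=c_0^{-1}B_W^{-1}(c_0I-B_W)J^TWS^{1/2}$$

then gives

$$\Big|\sqrt{R(W)}-\sqrt{r(W)}\Big|\le\Lambda^{3/2}\sqrt\delta+o(1).\tag{19}$$

The functional $r$ is continuous on weights in $\|\cdot\|_2$. By (19) and Lemmas 4 and 5, it therefore suffices to study

$$\gamma(W)=r(S^{-1/2})/r(W).$$

Upper bounds must cover every $W_K$. For attainment we may use any finite convex combination of the weights (8).

Put $x=\sqrt S$ and $\lambda=1/\int x^{-1}$, so that $r(S^{-1/2})=\lambda^2$. For an orthogonal bank, the probability measures $d\pi_i=|\hat\kappa_i|^2d\omega$ average to $d\omega$, and $\sigma_i^2=\int x^2d\pi_i$.

**Part 1, upper bound.** Let $W=W_K$, $N=\int x^2W^2$ and $\gamma=\gamma(W)=\lambda^2(\int W)^2/N$. Jensen's inequality gives

$$\int W=\frac1k\sum_i\frac1{\sigma_i}\le\frac1k\sum_i\int x^{-1}d\pi_i=\frac1\lambda,$$

so $\gamma\le1/N$. By the Cauchy–Schwarz inequality and $x\ge1$, we have $(\int W)^2\le N\int x^{-2}\le N/\lambda$. So also $\gamma\le\lambda$.

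Next apply Jensen's inequality to (5) at each frequency, and use $W\ge\Lambda^{-1/2}$:

$$\int W^{-1}\le\frac1k\sum_i\sigma_i=\int x^2W\le\sqrt\Lambda\,N.$$

Hölder's inequality now yields

$$1=\int(x^2W^2)^{1/5}x^{-2/5}W^{-2/5}\le N^{1/5}\lambda^{-2/5}(\sqrt\Lambda\,N)^{2/5}.$$

Hence $\lambda^2\le\Lambda N^3$, and $\gamma^5\le\lambda^2/N^3\le\Lambda$.

**Part 1, construction.** Let $q=\lfloor\Lambda^{1/5}\rfloor\ge3$. Using intervals of $|\omega_1|$, partition $\mathbb T^n$ into:

- a set $E_-$ of measure $1/q$, on which $S=1$;
- sets $E_1,\dots,E_q$ of measure $q^{-2}$ each, on which $S=q^5$;
- the remainder $E_0$, on which $S=q^2$.

The mean of $S$ on $E_0\cup E_j$ is at least $q^3$ for each $j\ge1$. Take $W=\frac1q\sum_{j=1}^qW^{E_0\cup E_j}$. Then $W=1$ on $E_-$, $W\le q^{-3/2}$ on $E_0$, and $W\le2q^{-5/2}$ elsewhere. It follows that $\int SW^2\le6/q$ and $\int W\ge1/q$, so $r(W)\le6q$.

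On the other hand, $\int S^{-1/2}\le2/q$, so $\lambda^2\ge q^2/4$. Therefore $\gamma(W)\ge q/24$.

**Part 2.** We test whether pooling any distribution of frequencies helps to first order. This resembles the choice between pooling and full disclosure in information design [13].

Let $\pi$ be a probability measure, and let $y^2=\int x^2d\pi$ with $y>0$. We have the two identities

$$\frac xy-1=\frac{x^2-y^2}{2y^2}-\frac{(x-y)^2}{2y^2},$$

$$\frac1x-\frac1y=-\frac{x^2-y^2}{2y^3}+\frac{(x-y)^2}{2y^2}\Big(\frac1y+\frac2x\Big).$$

Add $\lambda$ times the second to the first, and integrate. The terms containing $x^2-y^2$ vanish, leaving

$$\int(x-\lambda)\Big(\frac1y-\frac1x\Big)d\pi=\int\frac{(x-y)^2}{2y^2}\Big(\frac\lambda y+\frac{2\lambda}x-1\Big)d\pi.\tag{20}$$

Suppose $\tau(S)\le3$. Then $x\le3\lambda$ and $y\le3\lambda$, so (20) is nonnegative. Average it over $\pi=\pi_i$, and use $\int(x-\lambda)/x=0$. This gives $\int(x-\lambda)W_K\ge0$. Consequently

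$$\int x^2W_K^2\ge\Big(\int xW_K\Big)^2\ge\lambda^2\Big(\int W_K\Big)^2.\tag{21}$$

Thus $\gamma(W_K)\le1$ for every orthogonal $K$.

Now suppose that $S$ is continuous and $\tau(S)>3$. The set $\{x>3\lambda\}$ is open, symmetric and nonempty. Since $\min x\le\lambda$, the intermediate value theorem shows that $x$ is not constant on it. Inside it, choose a symmetric finite union $E$ of open boxes on which $x$ is not constant.

For the uniform probability measure on $E$, the right side of (20) is strictly negative. Hence $\int(x-\lambda)(W^E-x^{-1})<0$. Put $W_t=(1-t)x^{-1}+tW^E$, which is a convex combination of $W^\varnothing$ and $W^E$. The function

$$t\mapsto\int x^2W_t^2-\lambda^2\Big(\int W_t\Big)^2$$

vanishes at $t=0$, and its derivative there is $2\int(x-\lambda)(W^E-x^{-1})<0$. So $\gamma(W_t)>1$ for small $t>0$. $\blacksquare$

## V. Examples

Two analytic examples indicate the scope of the theorems.

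### A. A Spectrum on Which Every Bank Is Inefficient

Let $S=1$ on a symmetric band of measure $1/(1+\sqrt\Lambda)$, and $S=\Lambda$ elsewhere. Then $\int S^{-1/2}=2/(1+\sqrt\Lambda)$ and $\tau(S)<2$. By (21), every orthogonal bank of every kernel size has

$$r(W_K)\ge(1+\sqrt\Lambda)^2/4.$$

So under uniform sampling at a sufficiently low rate, w.h.p. $\mathcal E_K\ge\Lambda/4$ for all $K$. Kolmogorov's optimal error for an isolated missing entry [6] is only $(\int S^{-1})^{-1}=\sqrt\Lambda$. Here knowledge of the spectrum is valuable, but no orthogonal $K$ lets (2) exploit it.

### B. The Low-Rate Condition Cannot Be Dropped

Let $n=1$, let $m$ be even, and delete all odd entries. Take $S=\Lambda$ for $|\omega|<\Lambda^{-1/3}$, and $S=1$ elsewhere.

Multiplying entry $t$ by $(-1)^t$ preserves feasibility, and changes only the signs of rows and columns of $\mathcal A_k(L)$. By convexity, the zero-filled tensor therefore solves (1) for every kernel size. Its error tends to $\int S=\Theta(\Lambda^{2/3})$.

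For ICNNM, take $k=3$ and

$$\kappa_1=\frac{(1,1,1)}{\sqrt3},\qquad\kappa_{2,3}=\frac{(1,0,-1)}2\pm\frac{(1,-2,1)}{\sqrt{12}}.$$

The error $\Delta=\bar L-L_0$ of a solution is supported on the odd entries. So for unit $\kappa$,

$$\|\Delta\star\kappa\|_F^2=\big(1+2\rho\,\kappa(0)\kappa(2)\big)\|\Delta\|_F^2$$

for some $|\rho|\le1$. The product $\kappa(0)\kappa(2)$ is $1/3$ for $\kappa_1$, and $-1/6$ for the other two filters. Optimality of $\bar L$ and the triangle inequality give

$$\Big(2\sqrt{2/3}-\sqrt{5/3}\Big)\|\Delta\|_F\le\sum_{i=2}^3\|\Delta\star\kappa_i\|_F-\|\Delta\star\kappa_1\|_F\le2\sum_{i=2}^3\|L_0\star\kappa_i\|_F.$$

The constant on the left exceeds $1/3$. For $i=2,3$ we have $\hat\kappa_i(0)=0$, so $\int S|\hat\kappa_i|^2=O(1)$. Thus $\mathcal E_K=O(1)$ w.h.p., uniformly in $\Lambda$. Disjoint translates of these filters give the same solutions for every $k$ divisible by three. At $\delta=1/2$, the gain over a solution of (1) can therefore be of order at least $\Lambda^{2/3}$.

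## VI. Conclusion and Future Work

For stationary Gaussian tensors at low missing rates and with large kernels, we have determined how far the choice of filters can improve ICNNM over CNNM. Convolution eigenvectors give no gain to leading order. The best orthogonal banks gain up to $(\frac4{27}+o(1))\Lambda^{1/3}$ under arbitrary sampling and $\Theta(\Lambda^{1/5})$ under uniform sampling, as $\Lambda\to\infty$.

These results do not cover the high missing rates at which [1] reports its clearest advantages, and Section V-B shows that the cube-root law can fail there. The rate at which it breaks down remains open, as does the sharp constant in Theorem 3.
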